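\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gD}{\gamma^{*,\mathrm{eff}}(\cC,\cD)}
\newcommand{\gN}{\gamma_{\cN}^{*,\mathrm{eff}}(\cC)}
\newcommand{\gC}{\gamma^{*}(\cC)}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\plog}{polylog}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}

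\title{A Short Proof of the Kolmogorov-Donoho Optimality\\ of Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Elbr\"achter, Perekrestenko, Grohs, and B\"olcskei that deep ReLU networks inherit Kolmogorov-Donoho optimality from affine and Gabor dictionaries. The only analytic construction is a one-line recursion that approximates $(t,z)\mapsto ze^{it}$. It replaces the networks for squaring, multiplication, polynomials, Chebyshev interpolants, and sinusoids on which the original proof is built. We also show by counterexamples that two parts of the theorem are false as printed in degenerate situations. We prove these parts under hypotheses weaker than those on which the original arguments rely.
\end{abstract}

\section{Introduction}

Neural networks can approximate every continuous function on a compact set \cite{Cyb,Hor}. How many weights they need for a given class of functions is a finer question, and metric entropy provides a benchmark for it. Donoho \cite{Don93} used this benchmark to define optimality of dictionaries, and B\"olcskei, Grohs, Kutyniok, and Petersen \cite{BGKP} carried the definition over to neural networks.

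For deep networks with the ReLU activation function, the theory is due to Elbr\"achter, Perekrestenko, Grohs, and B\"olcskei \cite{EPGB}. Their main result concerns a compact class $\cC\subseteq L^2(\Omega)$ and an affine or Gabor dictionary $\cD$ whose generators are well approximated by networks. It states that
\begin{equation}\label{eq:main}
\gD\;\le\;\gN\;\le\;\gC,
\end{equation}
where the three exponents are the rates at which $\cC$ can be approximated with $M$ dictionary elements, $M$ nonzero weights, and $M$ bits. Networks are therefore optimal for $\cC$ whenever $\cD$ is. The applications to Besov and modulation spaces in \cite{EPGB} come from inserting dictionaries already known to be optimal.

The purpose of this paper is to simplify the proof of \eqref{eq:main}. Its longest part is the approximation of a modulated function. In \cite{EPGB}, this starts from the sawtooth construction of Telgarsky \cite{Tel} and Yarotsky \cite{Yar} and passes through squaring, multiplication, polynomials, Chebyshev interpolation, and the cosine. The cosine is then multiplied by the generator, and on $\R^d$ the result is multiplied by a cutoff. We use none of these steps. Instead, we repeatedly fold the phase $t$ while reflecting and rotating the amplitude $z$, in such a way that $\RE(ze^{it})$ hardly changes. When the phase has become small, $\RE z$ is the answer. A second simplification is to follow a single size parameter, where the network calculus of \cite{PV,EPGB} follows several.

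The ingredients of the recursion have precedents. Rotating by successively smaller angles is the idea of Volder's CORDIC algorithm \cite{Vol}. Closest to our construction is the work of Huybrechs \cite{Huy}, who treats networks as programs and obtains exponentially convergent networks for trigonometric functions and products by folding the argument and then unfolding through conditional branches. Networks that apply digit-dependent matrices to a running vector appear in the study of refinable functions \cite{Dau,Gan}, and are combined with reflection folding in \cite{BG}. These last three works seek exact realizations, and so must take special care at the switching points. Our recursion runs forward once, without unfolding, and simply bounds the switching error by $|z|^2$. Since the amplitude is an input, no separate product is needed either.

We claim no new idea in the other steps, which we nevertheless prove in full. The upper bound in \eqref{eq:main} is the standard covering argument, as in \cite{SH,GBGR}. The transference principle and the change of variables for affine dictionaries go back to \cite{BGKP}.

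The result \eqref{eq:main} comprises Theorems VI.4, VII.2, VIII.3, VIII.5, IX.3, and IX.4 of \cite{EPGB}. We prove all six, subject to two corrections without which they would be false, as Section~\ref{sec:counter} shows.
\begin{itemize}
\item The upper bound is stated in \cite{EPGB} for arbitrary $\Omega$, but the proof there requires bounded $\Omega$, and the bound fails on $\R$. We prove it for bounded $\Omega$ and, on any $\Omega$, for classes with polynomially decaying tails. This gives the optimality statement for Gabor dictionaries on $\R^d$ whenever $\gC>0$.
\item The affine case in \cite{EPGB} rests on a count of dictionary elements, inequality \eqref{eq:count} below. The count is correct for $d=1$ and for the usual dilations. For $d=2$, both the count and the theorem can fail under the printed hypotheses. We prove the theorem whenever the count holds, and under a weaker growth condition.
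\end{itemize}
The separate results of \cite{EPGB} on oscillatory textures, the Weierstrass function, and depth versus width are not treated here.

\vspace{0.3cm}
\textit{Outline of the paper.} Section~\ref{sec:setup} sets up the calculus and Section~\ref{sec:mod} presents the recursion. Section~\ref{sec:classes} defines the exponents and proves the upper bound. Section~\ref{sec:transfer} contains the transference principle, which Sections~\ref{sec:affine} and~\ref{sec:gabor} apply to affine and Gabor dictionaries. This completes the proof. Section~\ref{sec:counter} gives the counterexamples, and the appendices verify the hypotheses for standard dictionaries.

\vspace{0.3cm}
\textit{Notation.} We put $\rho(x)=\max\{x,0\}$ and $Q_R=[-R,R]^d$, and $\log$ has base $2$. For a vector or matrix, $\|\cdot\|$ is the largest absolute value of an entry. The domain $\Omega\subseteq\R^d$ is measurable, and $\eps,\eta$ always lie in $(0,1/2)$. Constants $c,C>0$ may change from line to line and may depend on fixed data, such as the dimension, domain, dictionary, class, and rate. For $t\ge1$, we write $\poly(t)$ and $\plog(t)$ for quantities bounded by $Ct^C$ and $C(\log 2t)^C$, respectively.

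\section{Setup and a one-parameter ReLU calculus}\label{sec:setup}

\begin{definition}
A \emph{network} is a map $\Phi=W_L\circ\rho\circ W_{L-1}\circ\dots\circ\rho\circ W_1$, where the $W_\ell$ are affine and $\rho$ acts on each coordinate. Its \emph{weights} are the entries of the matrices and bias vectors of the $W_\ell$. We write $\cM(\Phi)$ for the number of nonzero weights, $\cB(\Phi)$ for their largest absolute value, and $\cL(\Phi)=L$ for the depth.
\end{definition}

We identify $\C$ with $\R^2$, so a complex-valued network has two outputs. For a real target, the second output can be dropped without increasing the error.

It is easier to build functions one operation at a time and to arrange them in layers only at the end.

\begin{definition}
A \emph{program} of length $n$ on $\R^d$ is a list of real functions $v_0,\dots,v_n$ that begins with $1,x_1,\dots,x_d$, and in which every further entry is $|v|$ or $\lambda v+\mu w$, with earlier entries $v,w$ and $\lambda,\mu\in[-1,1]$. The \emph{cost} $\kappa(f)$ is the least length of a program containing all real components of $f$.
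\end{definition}

Appending one program to another shows that $f\circ g$ and $(f,g)$ cost at most $\kappa(f)+\kappa(g)$. Forming $\rho(v)=(v+|v|)/2$ takes two entries. Multiplying by a constant $a$ takes $O(\log(2+|a|))$ entries, by one scaling and repeated doubling. Evaluating a network one nonzero weight at a time therefore gives
\begin{equation}\label{eq:netcost}
\kappa(\Phi)\le C\,(1+\cM(\Phi))\log(2+\cB(\Phi)).
\end{equation}
The next lemma goes in the other direction.

\begin{lemma}\label{lem:compile}
If $f_1,\dots,f_m\colon\R^d\to\C$ each cost at most $n$, then $f_1+\dots+f_m$ is a network $\Phi$ with $\cL(\Phi)\le n+1$, $\cM(\Phi)\le 20mn^2$, and $\cB(\Phi)\le2$.
\end{lemma}

\begin{proof}
Pad each program to length $n$. For $k=d,\dots,n$, form a hidden layer with the neurons $\rho(\pm v_j)$, $0\le j\le k$. Since $v=\rho(v)-\rho(-v)$ and $|v|=\rho(v)+\rho(-v)$, every neuron is obtained from the preceding layer with at most four nonzero weights, all in $[-2,2]$. Place the $m$ networks side by side and form the sum in the output layer. This uses at most $m(8n(n+1)+4)$ nonzero weights.
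\end{proof}

\section{Approximation of modulation}\label{sec:mod}

The quantity $\RE(ze^{it})$ is unchanged by the reflection $(t,z)\mapsto(-t,\bar z)$ and by the rotation $(t,z)\mapsto(t-h,e^{ih}z)$. By reflecting when $t<0$ and then rotating, we can halve the range of $t$. The obstacle is that the conditional reflection replaces $q=\IM z$ by $\sgn(t)q$, which is discontinuous. We use instead
\[
\sigma(t,q):=\tfrac12\big(|q+t|-|q-t|\big)=\sgn(t)\sgn(q)\min\{|t|,|q|\},
\]
a function known from min-sum decoding \cite{HOP}. It differs from $\sgn(t)q$ only when $|t|<|q|$, and $q$ enters $\RE(ze^{it})$ only through $q\sin t$. The error is thus quadratic in $z$, and we can make it negligible by first scaling $z$ down.

\begin{proposition}\label{prop:mod}
For all $T\ge1$ and $\eta$, there is a map $E\colon\R\times\C\to\C$ with $\kappa(E)\le C\log(T/\eta)$ such that $E(t,0)=0$ for all $t\in\R$ and
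\[
|E(t,z)-ze^{it}|\le2\eta\qquad\text{for }|t|\le T,\ |z|\le1.
\]
\end{proposition}

\begin{proof}
Let $n=\lceil\log(2T/\eta)\rceil$, $\lambda=\eta/(2n)$, and $h_k=2^{-k}T$. Start from $t_0=t$ and $z_0=\lambda z$, write $z_k=p_k+iq_k$, and iterate
\begin{equation}\label{eq:rec}
t_{k+1}=|t_k|-h_{k+1},\qquad z_{k+1}=e^{ih_{k+1}}\big(p_k+i\sigma(t_k,q_k)\big).
\end{equation}
Set $F(t,z)=p_n/\lambda$. Each step takes a bounded number of program entries, since $h_{k+1}=h_k/2$ and the rotation has constant coefficients in $[-1,1]$. The constant $h_0$ and the factor $1/\lambda$ take $O(n)$ entries. Hence $\kappa(F)\le Cn$. As $|\sigma(t,q)|\le|q|$, we have $|z_k|\le\lambda|z|$ for every $t$, and in particular $F(t,0)=0$.

Now let $|t|\le T$ and $|z|\le1$. By induction, $|t_k|\le h_k$. The numbers $I_k=\RE(z_ke^{it_k})$ satisfy
\begin{align*}
I_k&=p_k\cos t_k-q_k\sin t_k,\\
I_{k+1}&=\RE\big((p_k+i\sigma(t_k,q_k))e^{i|t_k|}\big)=p_k\cos t_k-\sgn(q_k)\min\{|t_k|,|q_k|\}\sin t_k.
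\end{align*}
Thus $|I_{k+1}-I_k|\le\rho(|q_k|-|t_k|)\,|t_k|\le q_k^2\le\lambda^2$. Also $|p_n-I_n|\le|z_n||t_n|\le\lambda h_n$. Consequently,
\[
|F(t,z)-\RE(ze^{it})|=|p_n-I_0|/\lambda\le n\lambda+h_n\le\eta.
\]
Since $\IM(ze^{it})=\RE(-ize^{it})$, the map $E(t,z)=F(t,z)+iF(t,-iz)$ has the required properties.
\end{proof}

\section{Approximation of function classes and the entropy bound}\label{sec:classes}

We next recall the three exponents from \cite{EPGB}. A \emph{dictionary} is a sequence $\cD=(\varphi_\nu)_{\nu\in\N}$ in $L^2(\Omega)$. For a polynomial $\pi$, let
\begin{align*}
\Sigma_M^\pi&=\Big\{\sum_{\nu\in I}c_\nu\varphi_\nu:\ \#I\le M,\ \text{and }\nu\le\pi(M),\ |c_\nu|\le\pi(M)\text{ for all }\nu\in I\Big\},\\
\cN_M^\pi&=\big\{\Phi:\ \cM(\Phi)\le M,\ \cL(\Phi)\le\pi(\log M),\ \cB(\Phi)\le\pi(M)\big\}.
\end{align*}

\begin{definition}
Let $\cC\subseteq L^2(\Omega)$ be compact. The exponent $\gD$ is the supremum of all $\gamma\ge0$ such that, for some polynomial $\pi$,
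\[
\sup_{f\in\cC}\ \inf_{u\in\Sigma_M^\pi}\|f-u\|_{L^2(\Omega)}=O(M^{-\gamma}),\qquad M\to\infty.
\]
The exponent $\gN$ is defined in the same way with $\cN_M^\pi$ in place of $\Sigma_M^\pi$. The \emph{minimax code length} $\ell(\eps)$ is the least $\ell\in\N$ such that $2^\ell$ closed balls of radius $\eps$ in $L^2(\Omega)$ cover $\cC$, and
\[
\gC=\sup\{\gamma>0:\ \ell(\eps)=O(\eps^{-1/\gamma}),\ \eps\to0\},\qquad \sup\emptyset:=0.
\]
The class $\cC$ is \emph{optimally representable} by $\cD$ if $\gD=\gC$, and by networks if $\gN=\gC$.
\end{definition}

To compare weights with bits, we round the weights.

\begin{lemma}\label{lem:round}
Let $M,B,R\ge1$ and $\tau>0$, and let $\Phi$ be a real- or complex-valued network with $\cM(\Phi)\le M$, $\cL(\Phi)\le L$, and $\cB(\Phi)\le B$. Let $\widetilde\Phi$ arise by rounding every weight toward zero to a multiple of $\tau$. Then $|\Phi-\widetilde\Phi|\le\tau R(2MB)^L$ on $Q_R$.
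\end{lemma}

\begin{proof}
Put $K=MB$ and regard biases as weights on the constant $1$. By induction, all values in layer $k$ of either network are bounded by $RK^k$ on $Q_R$. The largest difference $\Delta_k$ between corresponding values satisfies $\Delta_0=0$ and $\Delta_k\le K\Delta_{k-1}+M\tau RK^{k-1}$, so $\Delta_k\le k\tau RK^k$. There are at most two outputs, and $2k\le2^k$ for every $k\in\N$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\cC\subseteq L^2(\Omega)$ be compact. Suppose that $\Omega$ is bounded or, more generally, that for every $\eps$ there is $R=\poly(1/\eps)$ with
\begin{equation}\label{eq:tail}
\sup_{f\in\cC}\|f\|_{L^2(\Omega\setminus Q_R)}\le\eps.
\end{equation}
Then $\gN\le\gC$.
\end{theorem}

\begin{proof}
Let $0<\gamma<\gamma'<\gN$. Every $f\in\cC$ is within $\eps$ of a network $\Phi$ obeying bounds $M=O(\eps^{-1/\gamma'})$, $L=\plog(1/\eps)$, and $B=\poly(1/\eps)$ that do not depend on $f$. By Lemma~\ref{lem:round}, a step size $\tau$ with $\log(1/\tau)=\plog(1/\eps)$ gives $\|\Phi-\widetilde\Phi\|_{L^2(Q_R)}\le\eps$. Hence $f$ is within $3\eps$ of $\widetilde\Phi\,\mathbf 1_{Q_R}$.

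Delete the hidden neurons of $\widetilde\Phi$ that have no nonzero outgoing weight, and pad every hidden layer to $M$ neurons. Then $\widetilde\Phi$ is specified by its depth and by the positions and values of at most $M$ weights. Each of these items takes $\plog(1/\eps)$ bits. Thus $\ell(3\eps)\le M\plog(1/\eps)=O(\eps^{-1/\gamma})$.
\end{proof}

\section{The transference principle}\label{sec:transfer}

The lower bound in \eqref{eq:main} reduces to a property of single dictionary elements.

\begin{definition}[\cite{EPGB}]
A dictionary is \emph{effectively representable} if, for all $\nu$ and $\eps$, there is a network $\Phi$ with $\|\varphi_\nu-\Phi\|_{L^2(\Omega)}\le\eps$, $\cM(\Phi)=\plog(\nu/\eps)$, and $\cB(\Phi)=\poly(\nu/\eps)$.
\end{definition}

By \eqref{eq:netcost} and Lemma~\ref{lem:compile}, this is equivalent to the statement that
\begin{equation}\label{eq:eff}
\varphi_\nu\text{ is within $\eps$, in $L^2(\Omega)$, of a function of cost }\plog(\nu/\eps).
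\end{equation}

\begin{theorem}\label{thm:transfer}
Let $\cC\subseteq L^2(\Omega)$ be compact, let $\cD$ be effectively representable, and let $0<\gamma<\gD$. For all $f\in\cC$ and $\eps$, there is a network $\Psi$ with
\[
\|f-\Psi\|_{L^2(\Omega)}\le\eps,\qquad\cM(\Psi)\le C\eps^{-1/\gamma},\qquad\cL(\Psi)=\plog(1/\eps),\qquad\cB(\Psi)\le2,
\]
with constants independent of $f$. In particular, $\gD\le\gN$. If $\Omega$ is bounded, the weights can moreover be taken in $2^{-q\lceil\log(1/\eps)\rceil}\Z$, where $q=\lceil\pi(\log(1/\eps))\rceil$ for a fixed polynomial $\pi$.
\end{theorem}

\begin{proof}
Choose $\gamma'$ strictly between $\gamma$ and $\gD$. Then $f$ is within $\eps/3$ of a sum of $m=O(\eps^{-1/\gamma'})$ terms $c_\nu\varphi_\nu$, with $\nu$ and $|c_\nu|$ bounded by $\poly(1/\eps)$. By \eqref{eq:eff}, each term is within $\eps/(3m)$ of a function of cost $\plog(1/\eps)$. By Lemma~\ref{lem:compile}, the sum of these functions is a network of depth $\plog(1/\eps)$ with $m\plog(1/\eps)\le C\eps^{-1/\gamma}$ nonzero weights, all in $[-2,2]$. Its error is at most $2\eps/3$. Taking $\eps=(C/M)^\gamma$ for large $M$ shows that $\gamma\le\gN$. For bounded $\Omega$ and sufficiently large $\pi$, rounding as in Lemma~\ref{lem:round} adds an error of at most $\eps/3$ and increases none of $\cM$, $\cL$, $\cB$.
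\end{proof}

\section{Affine dictionaries}\label{sec:affine}

Dilations and translations are absorbed by a change of variables, so only their size matters.

\begin{definition}[\cite{EPGB}]
Let $\Omega$ be bounded, let $\delta>0$, and let $g_1,\dots,g_S\in L^\infty(\R^d)$ have compact support. For $j\in J_s\subseteq\N$, let $A_{s,j}$ be a real $d\times d$ matrix whose eigenvalues have modulus at least $1$. Let $\cD_{s,j}$ be the set of nonzero elements of $L^2(\Omega)$ of the form
\[
|\det A_{s,j}|^{1/2}\,g_s(A_{s,j}x-\delta k),\qquad k\in\Z^d.
\]
The \emph{affine dictionary} $\cD$ lists the sets $\bigcup_s\cD_{s,j}$ one after another, for $j=1,2,\dots$. It is \emph{nondegenerate} if no $\cD_{s,j}$ is empty, and \emph{canonically ordered} if, for some $a,c>0$,
\begin{equation}\label{eq:canon}
\sum_{j'\in J_s,\ j'<j}|\det A_{s,j'}|\ge c\|A_{s,j}\|^a\qquad\text{for all $s$ and }j\in J_s\setminus\{1\}.
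\end{equation}
\end{definition}

The proof of \cite[Thm.~VIII.3]{EPGB} asserts and uses the count
\begin{equation}\label{eq:count}
\#\cD_{s,j}\ge c\,|\det A_{s,j}|\qquad\text{for all $s$ and }j\in J_s,
\end{equation}
for nondegenerate dictionaries on domains with nonempty interior. Appendix~\ref{app:count} proves it in the standard cases. Proposition~\ref{prop:counter1} shows that it cannot simply be omitted from the hypotheses.

\begin{theorem}\label{thm:affine}
Let $\cD$ be an affine dictionary that satisfies \eqref{eq:canon} and \eqref{eq:count} or, more generally, in which the matrix $A$ of $\varphi_\nu$ obeys
\begin{equation}\label{eq:growth}
\log(2+\|A\|)=\plog(\nu).
\end{equation}
Suppose that, for all $s$ and $\eps$, there is a network $\Phi_{s,\eps}$ with $\|g_s-\Phi_{s,\eps}\|_{L^2(\R^d)}\le\eps$, $\cM(\Phi_{s,\eps})=\plog(1/\eps)$, and $\cB(\Phi_{s,\eps})=\poly(1/\eps)$. Then $\cD$ is effectively representable, and \eqref{eq:main} holds for every compact $\cC\subseteq L^2(\Omega)$. In particular, a class optimally representable by $\cD$ is optimally representable by networks.
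\end{theorem}

\begin{proof}
Let $\varphi_\nu(x)=|\det A|^{1/2}g_s(Ax-\delta k)$ with $A=A_{s,j}$. For $j>1$, conditions \eqref{eq:canon} and \eqref{eq:count} give $\|A\|^a\le C\sum_{j'<j}\#\cD_{s,j'}\le C\nu$, so they imply \eqref{eq:growth}.

We have $|\det A|\le d!\,\|A\|^d$. We also have $\|\delta k\|\le C(1+\|A\|)$, since $\varphi_\nu\ne0$ and both $\Omega$ and $\supp g_s$ are bounded. By \eqref{eq:netcost} and \eqref{eq:growth}, the function $|\det A|^{1/2}\Phi_{s,\eps}(Ax-\delta k)$ therefore costs $\plog(\nu/\eps)$. A change of variables shows that it is within $\eps$ of $\varphi_\nu$. This is \eqref{eq:eff}, and Theorems~\ref{thm:upper} and~\ref{thm:transfer} give \eqref{eq:main}.
\end{proof}

\section{Weyl-Heisenberg dictionaries}\label{sec:gabor}

We now apply the recursion of Section~\ref{sec:mod}.

\begin{definition}
Let $g\in L^2(\R^d)\cap L^\infty(\R^d)$ be real-valued and let $\alpha,\beta>0$. A \emph{Weyl-Heisenberg} or \emph{Gabor dictionary} lists the functions
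\[
e^{2\pi i\langle\xi,x\rangle}g(x-b)\in L^2(\Omega),\qquad(b,\xi)\in\alpha\Z^d\times\beta\Z^d,
\]
in any order in which the parameters of $\varphi_\nu$ satisfy $\|b\|+\|\xi\|=\poly(\nu)$.\footnote{The order used in \cite{EPGB}, by increasing $n=\max\{\|b\|/\alpha,\|\xi\|/\beta\}$ with repetitions removed, qualifies. Once a translate that is nonzero on $\Omega$ has appeared, its modulates supply a new element for each later $n$. Hence $n\le\nu+C$.}
\end{definition}

On $\R^d$, the approximant must also be controlled far from the support of $\varphi_\nu$. For this we use the soft threshold $S_\eta(y)=\rho(y-\eta)-\rho(-y-\eta)$ and its familiar shrinkage property \cite{Don95}. Since $|S_\eta(y)|=\rho(|y|-\eta)$ and $|S_\eta(y)-y|\le\eta$,
\begin{equation}\label{eq:soft}
|y-w|\le\eta\quad\Longrightarrow\quad|S_\eta(y)|\le|w|\ \text{ and }\ |S_\eta(y)-w|\le2\eta.
\end{equation}

\begin{theorem}\label{thm:gabor}
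Let $\cD$ be a Gabor dictionary, and assume that $\Omega$ is bounded or that $g$ has compact support. Suppose that, for all $b\in\alpha\Z^d$ and $\eta$, there is a network $\Phi_{b,\eta}$ with $|g-\Phi_{b,\eta}|\le\eta$ on $\Omega-b$ and
\[
\cM(\Phi_{b,\eta})=\plog\big((1+\|b\|)/\eta\big),\qquad\cB(\Phi_{b,\eta})=\poly\big((1+\|b\|)/\eta\big).
\]
Then $\cD$ is effectively representable, and $\gD\le\gN$ for every compact $\cC\subseteq L^2(\Omega)$. If $\Omega$ is bounded or $\gD>0$, then all of \eqref{eq:main} holds, so that optimal representability of $\cC$ by $\cD$ implies optimal representability by networks.
\end{theorem}

\begin{proof}
After scaling by a constant, we may assume $|g|\le1$. Let $\varphi_\nu$ have parameters $(b,\xi)$, and put $Z=\{x\in\Omega:g(x-b)\ne0\}$. In either case of the theorem, $Z$ has measure at most $C$ and lies in a cube $Q_R$ with $R=\poly(\nu)$. Hence $|2\pi\langle\xi,x\rangle|\le T$ on $Z$ for some $1\le T=\poly(\nu)$. With $E$ from Proposition~\ref{prop:mod}, set
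\[
u(x)=S_\eta\big(\Phi_{b,\eta}(x-b)\big),\qquad P(x)=E\big(2\pi\langle\xi,x\rangle,\,u(x)\big).
\]
Then $\kappa(P)=\plog(\nu/\eta)$. On $\Omega\setminus Z$, \eqref{eq:soft} gives $u=0$, so $P=0=\varphi_\nu$. On $Z$, it gives $|u(x)|\le1$ and $|u(x)-g(x-b)|\le2\eta$, so $|P-\varphi_\nu|\le4\eta$. Thus $\|P-\varphi_\nu\|_{L^2(\Omega)}\le C\eta$. This proves \eqref{eq:eff}, and Theorem~\ref{thm:transfer} applies.

If $\gD>0$, every $f\in\cC$ is within $\eps$ of a combination of elements $\varphi_\nu$ with $\nu=\poly(1/\eps)$. These vanish outside a cube $Q_R$ with $R=\poly(1/\eps)$, so \eqref{eq:tail} holds. In this case, and for bounded $\Omega$, Theorem~\ref{thm:upper} gives the upper bound.
\end{proof}

The same proof covers complex generators, by treating real and imaginary parts separately. It also covers Wilson dictionaries, whose elements are combinations of at most two Gabor elements with bounded coefficients. This completes the proof of the main result.

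\section{Impossibility results for the unrestricted statements}\label{sec:counter}

This section justifies the two corrections announced in the introduction. The first example satisfies every printed hypothesis of \cite[Thms.~VIII.3 and VIII.5]{EPGB}. Most of its scales meet the domain only in a corner, so that very fine elements occur early in the list.

\begin{proposition}\label{prop:counter1}
On $\Omega=(0,1)^2$, there are a nondegenerate, canonically ordered affine dictionary $\cD$, with a generator as in Theorem~\ref{thm:affine}, and a compact class $\cC$ such that $\gD=\gC=\infty$ and $\gN=0$.
\end{proposition}

\begin{proof}
Let $\delta=4$ and let $g$ be the indicator of $[0,4]\times[2,3]$. The fixed-size network
\[
\rho\big(1-K[\rho(-x_1)+\rho(x_1-4)+\rho(2-x_2)+\rho(x_2-3)]\big)
\]
approximates $g$ in $L^2(\R^2)$ with error $O(K^{-1/2})$. Define $j_1=1$ and $j_{r+1}=2^{j_r}$. For $j\in\N$, put $N=2^{j+2}$ and
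\[
A_j=\begin{pmatrix}N&0\\0&3\end{pmatrix}\ \text{ if }j\in\{j_1,j_2,\dots\},\qquad
A_j=\begin{pmatrix}N&0\\1+1/N&1+1/N\end{pmatrix}\ \text{ otherwise}.
\]
All eigenvalues exceed $1$, and $\det A_{j-1}\ge\|A_j\|/2$ gives \eqref{eq:canon}.

A scale of the first kind has $2^j$ elements, each of norm $2$ and supported on a rectangle of area $2^{-j}/3$. At a scale of the second kind, $g(A_jx-4k)\ne0$ with $x\in\Omega$ forces $k_2=0$ and $x_1+x_2\ge2/(1+1/N)>2-2/N$. Then $Nx_1\in(N-2,N)$ and $k_1=N/4-1$. This choice of $k$ gives a function that is nonzero near the corner $(1,1)$, so the scale has exactly one element. Hence $\cD$ is nondegenerate, and the first element $\psi_r$ of scale $j_r$ has index at most $j_r+\sum_{r'<r}2^{j_{r'}}\le3j_r$.

Let $\cC=\{0\}\cup\{\psi_r/j_r:r\in\N\}$. It is compact and is covered by $O(1/\eps)$ balls of radius $\eps$, so $\gC=\infty$. For any $\gamma\in\N$, either $\psi_r$ has index at most $3M^\gamma$ or $\psi_r/j_r$ has norm at most $2M^{-\gamma}$. Hence $\gD=\infty$.

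On the other hand, for fixed $\pi$, networks in $\cN_M^\pi$ are bounded by $2^{\plog(M)}$ on $\Omega$, by the proof of Lemma~\ref{lem:round}. Fix $m\in\N$ and take $M=j_r^m$. Integrating over the support of $\psi_r$, we find for all large $r$ and all $\Phi\in\cN_M^\pi$ that
\[
\|\psi_r/j_r-\Phi\|_{L^2(\Omega)}\ge2/j_r-2^{\plog(j_r)-j_r/2}\ge1/j_r=M^{-1/m}.
\]
As $\pi$ and $m$ were arbitrary, $\gN=0$.
\end{proof}

The second example contradicts \cite[Thm.~VI.4]{EPGB} on an unbounded domain. There, small weights can place features arbitrarily far from the origin.

\begin{proposition}
There is a compact class $\cC\subseteq L^2(\R)$ with $\gN=\infty$ and $\gC=0$.
\end{proposition}

\begin{proof}
Let $h(y)=\rho(y-1)-2\rho(y-3/2)+\rho(y-2)$, and let $\cC$ consist of $0$ and the functions
\[
f_k(x)=\frac{2^{-k/2}h(2^{-k}x)}{\log\log k},\qquad k\ge4.
\]
Each $f_k$ is a network of depth $2$ with nine weights in $[-2,2]$, so $\gN=\infty$. The $f_k$ are orthogonal with norms $\|h\|_{L^2(\R)}/\log\log k$. Hence $\cC$ is compact, and $f_4,\dots,f_K$ have mutual distances at least $c/\log\log K$. It follows that $\ell(\eps)\ge2^{c/\eps}$ for small $\eps$, so $\gC=0$.
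\end{proof}

For this class and any Gabor dictionary on $\R$ as in Theorem~\ref{thm:gabor}, that theorem forces $\gD=0=\gC$. Its positivity assumption therefore cannot be dropped from the optimality statement.

\appendices

\section{The count for standard affine dictionaries}\label{app:count}

\begin{lemma}
Let $\cD$ be a nondegenerate affine dictionary on a domain with nonempty interior. Then \eqref{eq:count} holds if each $s$ satisfies one of the following conditions.
\begin{enumerate}
\item[(i)] The translates of $Z_s=\{g_s\ne0\}$ by $\delta\Z^d$ cover $\R^d$ up to a null set.
\item[(ii)] For every $\theta>0$, the determinants of those $A_{s,j}$ with $\|A_{s,j}^{-1}\|>\theta$ are bounded.
\end{enumerate}
\end{lemma}

Condition (ii) always holds for $d=1$ and for scalar dilations. It also holds whenever $A_{s,j}^{-1}\to0$, as for the parabolic dilations of curvelets and shearlets.

\begin{proof}
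Write $A=A_{s,j}$, and let $|\cdot|$ denote Lebesgue measure on sets. In case (i), the sets on which the elements of $\cD_{s,j}$ are nonzero cover almost all of $\Omega$, and each has measure at most $|Z_s|/|\det A|$. Hence $\#\cD_{s,j}\ge|\Omega||\det A|/|Z_s|$.

In case (ii), fix a closed ball $U$ in the interior of $\Omega$. The set $AU$ meets at least $|U||\det A|/\delta^d$ cells $\delta k+[0,\delta)^d$. For each such $k$, the support of $g_s(A\cdot-\delta k)$ lies within distance $C\|A^{-1}\|$ of $U$. If $\|A^{-1}\|\le\theta$ for a small fixed $\theta$, these supports lie in $\Omega$, so the translates are nonzero and distinct in $L^2(\Omega)$. For the other matrices, the determinants are bounded and $\#\cD_{s,j}\ge1$ suffices.
\end{proof}

\section{Auxiliary constructions for standard generators}

Proposition~\ref{prop:mod} also verifies the generator hypotheses for the two examples treated in \cite{EPGB}. By Lemma~\ref{lem:compile}, it is enough to achieve error $\eps$ at cost $\plog(1/\eps)$. Clipping $y$ to $[a,b]$ means forming $a+\rho(y-a)-\rho(y-b)$.

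\textit{Products.} For $\lambda\in(0,1/2)$, take $T=1$ and $\eta=\lambda^2$. Then, for $|x|,|y|\le1$,
\[
|\lambda^{-1}\IM E(\lambda x,y)-xy|\le2\lambda+|\lambda^{-1}\sin(\lambda x)-x|\le3\lambda.
\]
After rescaling, multiplication on $[-D,D]^2$, $D\ge1$, with error $\eps$ costs $O(\log(D/\eps))$.

\textit{Spline wavelets.} The B-spline of order $m\ge2$,
\[
N_m(x)=\frac1{(m-1)!}\sum_{k=0}^m(-1)^k\binom mk\rho(x-k)^{m-1},
\]
vanishes outside $(0,m)$, so it is unchanged when $x$ is clipped to $[0,m]$. A fixed number of bounded products then approximates it within $\eta$ on all of $\R$, at cost $O(\log(1/\eta))$. By \eqref{eq:soft}, applying $S_\eta$ gives an $L^2(\R)$ error of at most $2\eta\sqrt m$. For $N_1=\mathbf 1_{[0,1]}$, a steep trapezoid suffices. The spline wavelets used in \cite{EPGB} are finite combinations of the functions $N_m(2x-k)$, so they too are admissible generators in Theorem~\ref{thm:affine}.

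\textit{The Gaussian.} Let $y=x_1^2+\dots+x_d^2$. Clipping each coordinate to $[-D,D]$ with $D=\log(1/\eps)$ changes $e^{-y}$ by at most $\eps$, so assume $y\le dD^2$. Let $N=2^k$ be the least power of two above $(dD^2)^2/\eps$. Then $|e^{-y/N}-(1-y/N)|\le\eps/N$. Compute $1-y/N$ and square it $k$ times, performing each of these $k+1$ operations with error $\eps/N$ and clipping the result to $[0,1]$. Squaring on $[0,1]$ at most doubles an existing error, so the result is within $3\eps$ of $e^{-y}$. We obtain error $4\eps$ on all of $\R^d$ at cost $O(\log^2(1/\eps))$. Theorem~\ref{thm:gabor} therefore applies to the Gaussian on every bounded domain.

\end{document}
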